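# Maximum Weight Independent Sets in t-perfect Graphs: A Faster Combinatorial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a combinatorial Las Vegas algorithm that finds a maximum weight stable set in a t-perfect graph with $n$ vertices, $m$ edges and integer weights between $1$ and $W$. It performs an expected number of $\tilde O(n^2m\log(nW))$ arithmetic operations on numbers of $O(\log(nW))$ bits. The previous combinatorial algorithm, due to Eisenbrand, Funke, Garg and Könemann, treats unit weights and needs $O(n^6m\log n)$ operations. Without randomization we obtain $O(n^3m\log n)$ operations for unit weights and a polynomial bound for weights given in binary. The analysis rests on a proximity result: in a t-perfect graph, every nearly optimal fractional cover by edges and odd cycles is close to an optimal one, and the distance does not depend on the weights.

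## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $w\in\{1,\dots,W\}^V$. A set of vertices is *stable*, or *independent*, if it contains no edge. We look for a stable set of maximum weight and denote this weight by $\alpha_w$. Isolated vertices and graphs with fewer than three vertices are trivial to handle, so we assume that $G$ has no isolated vertex and that $n\ge3$.

Let $\mathcal C$ be the set of simple odd cycles of $G$. The characteristic vectors of stable sets lie in the polytope $P_{\rm odd}(G)$ of all $y\in[0,1]^V$ with

$$
(1.1)\qquad
\begin{array}{ll}
y_u+y_v\le 1 & \text{for } uv\in E,\\[2pt]
\sum_{v\in C}y_v\le (|C|-1)/2 & \text{for } C\in\mathcal C .
\end{array}
$$

The graph is *t-perfect* if $P_{\rm odd}(G)$ is the convex hull of these vectors. This class goes back to Chvátal [6]. The inequalities (1.1) can be separated by shortest path computations, so the ellipsoid method solves the weighted stable set problem for t-perfect graphs in polynomial time [9, 10].

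Eisenbrand, Funke, Garg and Könemann [8] showed that for unit weights the ellipsoid method can be avoided. They approximate the dual linear program by multiplicative updates and obtain a maximum stable set with $O(n^6m\log n)$ operations on numbers of $O((n\log n)^2)$ bits. With weights, their approach needs a relative error of order $1/\alpha_w$, and its running time becomes pseudopolynomial.

We use the word *combinatorial* in the same sense as [8]. Our algorithms update weights multiplicatively, take weighted averages and decompose flows into paths. They solve no linear system and call no linear programming solver. Running times count arithmetic operations and comparisons.

**1.1 Main results.** We prove the following bounds for t-perfect graphs (Theorems 4.1 and 4.2). The notation $\tilde O$ hides powers of $\log n$ and $\log\log(nW)$.

| Weights | Algorithm | Operations | Bits per number |
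|---|---|---|---|
| unit | deterministic, [8] | $O(n^6m\log n)$ | $O((n\log n)^2)$ |
| unit | deterministic | $O(n^3m\log n)$ | $O(\log n)$ |
| unit | Las Vegas | $O(n^2m\log^4n)$ expected | $O(\log n)$ |
| $1,\dots,W$ | Las Vegas | $\tilde O(n^2m\log(nW))$ expected | $O(\log(nW))$ |
| $1,\dots,W$ | deterministic | $O(n^3m(n+\log W)\log n)$ | $O(n+\log W)$ |

Thus the bound of [8] improves by a factor of $n^3$ deterministically, and by nearly $n^4$ with randomization. As far as we know, the last two rows are the first combinatorial polynomial time algorithms for the weighted problem on all t-perfect graphs.

The main algorithm works in phases, each of which halves a bound $\Delta$ on the error of a dual solution. We show that an optimal dual solution can be reached by changing the cycle variables by $O(n\Delta)$ in total, however large the weights are. The update scheme then needs $\tilde O(nk)$ rounds to make these changes on cycles of length about $k$. Such cycles can be represented as flows from $\tilde O(n/k)$ random vertices, so a round for them costs only $\tilde O(nm/k)$. By updating each length class at its own rate, we complete a phase with $\tilde O(n^2m)$ operations.

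**1.2 Related work.** We know of no combinatorial algorithm for all t-perfect graphs that improves on [8]. Ahmadi, Kothari and Tang [2] recently gave a multiplicative update algorithm for perfect graphs. That class does not contain the t-perfect graphs, as the 5-cycle shows.

Non-combinatorial methods give better bounds than [8]. The algorithm of Tardos [19], applied to the compact formulation of Yannakakis [21], is strongly polynomial. The randomized cutting plane methods of [13, 15], with Dijkstra's algorithm for separation, need $\tilde O(n^2m)$ operations for polynomially bounded weights. We match this bound up to logarithmic factors, without their linear algebra. We claim no improvement over these methods, whose separation step may also profit from fast matrix multiplication on dense graphs (see [1]).

Several of our tools are adapted from earlier work. The scheme of Section 2 is an explicit variant of Sherman's area-convex method [18] (see also [12]), with the extrapolation step of Chambolle and Pock [5]. Different update rates for different parts of a problem appear in [14, 22]. The description of odd cycles by potentials comes from [9, 21]. For computing only the *value* of the unweighted problem (Lemma 3.5), combining [18] and [21] would give a similar bound. Hitting long paths by random vertices is an idea of Ullman and Yannakakis [20], and Lemma 3.1 is a linear analogue of the sparse certificates of Nagamochi and Ibaraki [17].

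Restarting a first-order method on the strength of a proximity bound is also a known strategy [4, 7, 11]. Those analyses depend on Hoffman constants, circuit imbalances or total unimodularity. Our Proposition 3.1 needs only the integrality of $P_{\rm odd}(G)$.

## 2 A multiplicative update scheme with several rates

In this section we are given affine functions $f,s_1,\dots,s_M$ on the cube $[0,1]^N$. Each $s_j$ depends on at most four variables, has coefficients $\pm1$ on them, and satisfies $|s_j|\le2$ on the cube. Every variable occurs in some $s_j$. We are also given:

- a number $\gamma>0$ and an integer $\lambda\ge1$;
- a *cap* $c_j\in[\gamma,2^\lambda\gamma]$ for each $j$;
- a *number of rounds* $T_j$ for each $j$, which is a power of two.

We want multipliers $\xi_j\in[0,c_j]$ for which the maximum of $f+\sum_j\xi_js_j$ over the cube is nearly as small as possible.

We first describe the treatment of a single function. We drop its index, keep only the variables on which it depends, and write $s(z)=b-a\cdot z$. Define

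$$
\varphi(\theta)=\begin{cases}\gamma&\text{if }\theta\le0,\\ \min\{c,\ \gamma\,2^{\lfloor\theta\rfloor}(1+\theta-\lfloor\theta\rfloor)\}&\text{if }\theta\ge0.\end{cases}
$$

This function is continuous, nondecreasing and piecewise linear. Its slope never exceeds its value, and $\varphi(\theta)=c$ for $\theta\ge\lambda$. For the analysis let $\Phi(\theta)=\int_0^\theta\varphi(t)\,dt$.

**LEMMA 2.1.** *For all real $\theta,\theta'$,*

$$
\Phi(\theta)-\Phi(\theta')-\varphi(\theta')(\theta-\theta')\ \ge\ \frac{(\varphi(\theta)-\varphi(\theta'))^2}{2\max\{\varphi(\theta),\varphi(\theta')\}} .
$$

*Proof.* Let $d=|\varphi(\theta)-\varphi(\theta')|$, and let $\mu$ be the maximum in the denominator. The left side is the integral of $|\varphi(t)-\varphi(\theta')|$ over the interval between $\theta$ and $\theta'$. On this interval the slope of $\varphi$ is at most $\mu$. So the interval has length at least $d/\mu$, and the integrand is at least $\max\{0,d-\mu|t-\theta|\}$. The integral is therefore at least $d^2/(2\mu)$. ∎

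We start with $\theta_0=0$, $\xi_{-1}=\xi_0=\gamma$ and $z_0=0$. In round $i=1,\dots,T$, the function acts on its variables through the *force*

$$
h_i(z)=-(2\xi_{i-1}-\xi_{i-2})\,a-\xi_{i-1}z+\xi_{i-2}z_{i-1}.
$$

At the end of the round it receives a point $z_i$ of the cube. With $q_i=\frac12\|z_i\|^2$, it then computes

$$
g_i=s(z_i)+q_i-q_{i-1},\qquad \theta_i=\theta_{i-1}-g_i/128,\qquad \xi_i=\varphi(\theta_i).
$$

Roughly speaking, the multiplier grows geometrically while $s\ge0$ is violated and shrinks while there is slack. The next lemma makes no assumption on how the points $z_i$ are chosen.

**LEMMA 2.2.** *For all points $z_1,\dots,z_T,z^*$ of the cube and all $\xi^*\in[\gamma,c]$,*

$$
\sum_{i=1}^T\Big(\xi_i\,s(z^*)-\xi^*s(z_i)-h_i(z_i)\cdot(z^*-z_i)\Big)\le142\,\lambda\,\xi^* .
$$

*Proof.* We have $|g_i|\le4$, and $\ln\varphi$ is 1-Lipschitz. Hence consecutive multipliers differ by a factor of at most 2. Put

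$$
d_i=\xi_i-\xi_{i-1},\quad r_i=z_i-z_{i-1},\quad D_i=\frac{d_i^2}{\max\{\xi_{i-1},\xi_i\}},\quad A_i=(d_ia-\xi_{i-1}z_i)\cdot(z^*-z_i).
$$

Note that $D_0=A_0=0$. Since $s(z^*)=s(z_i)-a\cdot(z^*-z_i)$, the $i$-th summand equals

$$
(\xi_i-\xi^*)s(z_i)+A_{i-1}-A_i-(d_{i-1}a-\xi_{i-2}z_{i-1})\cdot r_i .
$$

Substitute $\xi_{i-2}=\xi_{i-1}-d_{i-1}$, and use $z_{i-1}\cdot r_i=q_i-q_{i-1}-\frac12\|r_i\|^2$ in the term with coefficient $\xi_{i-1}$. The summand becomes

$$
(2.2)\qquad(\xi_i-\xi^*)g_i+\xi^*(q_i-q_{i-1})+A_{i-1}-A_i+\rho_i,
$$

where

$$
\rho_i=-\tfrac12\xi_{i-1}\|r_i\|^2-d_{i-1}(a+z_{i-1})\cdot r_i-d_i(q_i-q_{i-1}).
$$

There are at most four coordinates, so $\|a+z_{i-1}\|\le4$ and $|q_i-q_{i-1}|\le2\|r_i\|$. Maximizing over $\|r_i\|$ gives

$$
\rho_i\le\frac{(4|d_{i-1}|+2|d_i|)^2}{2\xi_{i-1}}\le\frac{16d_{i-1}^2+4d_i^2}{\xi_{i-1}}\le32D_{i-1}+8D_i .
$$

Lemma 2.1 with $\theta=\theta_{i-1}$ and $\theta'=\theta_i$ gives $\xi_ig_i\le128(\Phi(\theta_{i-1})-\Phi(\theta_i))-64D_i$. When we add up (2.2), the terms $-64D_i$ absorb $\sum_i\rho_i\le40\sum_iD_i$. Moreover, $\sum_ig_i=-128\theta_T$, $q_T\le2$, and $-A_T\le4|d_T|+\xi_{T-1}\le6\xi_T$. So the whole sum is at most

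$$
128\big(\xi^*\theta_T-\Phi(\theta_T)\big)+2\xi^*+6\xi_T .
$$

Choose $\theta^*\in[0,\lambda]$ with $\varphi(\theta^*)=\xi^*$, and let $D^*=(\xi_T-\xi^*)^2/\max\{\xi_T,\xi^*\}$. Lemma 2.1 with $\theta=\theta_T$ and $\theta'=\theta^*$ gives $\xi^*\theta_T-\Phi(\theta_T)\le\lambda\xi^*-D^*/2$.

If $\xi_T\ge2\xi^*$, then $64D^*\ge16\xi_T$, which absorbs $6\xi_T$. Otherwise $6\xi_T\le12\xi^*$. In both cases the sum is at most $(128\lambda+14)\xi^*\le142\lambda\xi^*$. ∎

We now let all functions act together for $T_{\max}=\max_jT_j$ *steps*. Function $j$ divides the steps into $T_j$ consecutive rounds of equal length. Let $h_j^t$ be its force in the round containing step $t$, extended by zeros to all $N$ coordinates. Coordinate $v$ of the total force

$$
H^t(z)=\nabla f+\sum_jh^t_j(z)
$$

has the form $\pi_v-\sigma_vz_v$. Here $\sigma_v>0$ is the sum of the current multipliers of the functions that contain variable $v$. We obtain $z^t_v$ by truncating $\pi_v/\sigma_v$ to $[0,1]$ and rounding down to a multiple of $2^{-\lambda}$. At the end of a round, a function receives the average of the points $z^t$ over that round.

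The output consists of the average $\bar z$ of all $z^t$ and, for each $j$, the average $\bar\xi_j$ of the multipliers computed at the ends of its $T_j$ rounds.

**THEOREM 2.1.** *The scheme uses $O(\sum_jT_j)$ operations. Its output satisfies $\bar\xi_j\in[\gamma,c_j]$ and, for all $z^*\in[0,1]^N$ and all $\xi^*_j\in[0,c_j]$,*

$$
f(z^*)+\sum_j\bar\xi_js_j(z^*)\ \le\ f(\bar z)+\sum_j\xi_j^*s_j(\bar z)+150\lambda\Big(\sum_j\frac{\xi_j^*}{T_j}+M\gamma\Big).
$$

*Proof.* If $\pi_v/\sigma_v\notin[0,1]$, coordinate $v$ contributes at most $0$ to $H^t(z^t)\cdot(z^*-z^t)$. Otherwise it contributes at most $2^{-\lambda}\sigma_v$. Since $\sum_v\sigma_v\le4M2^\lambda\gamma$, we have

$$
(2.3)\qquad H^t(z^t)\cdot(z^*-z^t)\le4M\gamma .
$$

Assume first that all $\xi_j^*\ge\gamma$. The map $z\mapsto h_j^t(z)\cdot(z^*-z)$ is a convex quadratic that stays the same throughout a round. Its value at the average point of a round is thus at most its average value over that round. Lemma 2.2 yields

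$$
\bar\xi_js_j(z^*)-\xi_j^*s_j(\bar z)\le\frac1{T_{\max}}\sum_th_j^t(z^t)\cdot(z^*-z^t)+\frac{142\lambda\xi_j^*}{T_j}.
$$

Sum over $j$, add $f(z^*)-f(\bar z)=\nabla f\cdot(z^*-\bar z)$, and apply (2.3). This proves the inequality with error $142\lambda\sum_j\xi_j^*/T_j+4M\gamma$. In general, raising a value $\xi_j^*<\gamma$ to $\gamma$ increases the right side by at most $(2+142\lambda)\gamma$. The stated bound follows.

The numbers $\pi_v,\sigma_v,z_v$ change only when a function containing $v$ ends a round. For each variable we store the time of its last change and the sum of its values up to that time. The end of a round then costs $O(1)$ operations, including the computation of the average. Grouping the functions by $T_j$ lets us list those whose round ends at a given step within the same bound. ∎

Suppose that the caps and the coefficients of $f$ are multiples of $\gamma$. The points $z^t$ are rounded, and all averages are taken over powers of two. Hence every stored number is a dyadic rational with $O(\lambda+\log T_{\max})$ binary places, or $\gamma$ times such a number.

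## 3 Computing the weight of a maximum independent set

We write the slacks of (1.1) as

$$
s_{uv}(y)=1-y_u-y_v,\qquad s_C(y)=|C|-1-2\sum_{v\in C}y_v=\sum_{e\in E(C)}s_e(y)-1 .
$$

At the characteristic vector of a stable set, all slacks are nonnegative integers.

A *cover* is a vector $x\ge0$ indexed by $E\cup\mathcal C$, stored as a list of its nonzero entries. Write $x\cdot s(y)=\sum_jx_js_j(y)$, and let

$$
U_w(x)=\max_{y\in[0,1]^V}\big(w\cdot y+x\cdot s(y)\big).
$$

Explicitly,

$$
U_w(x)=\sum_ex_e+\sum_C(|C|-1)x_C+\sum_v\max\Big\{0,\ w_v-\sum_{e\ni v}x_e-2\sum_{C\ni v}x_C\Big\}.
$$

This is the cost of covering $w$ with $x_e$ copies of each edge, $2x_C$ copies of each odd cycle, and single vertices for what remains. In every graph $U_w(x)\ge\alpha_w$. We call the difference the *gap* of $x$.

### 3.1 Nearly optimal covers are close to optimal covers

The two lemmas below are used only in the analysis. The first extracts a light part from a heavy combination of slacks.

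**LEMMA 3.1.** *Let $t_1,\dots,t_r$ be affine functions on $\mathbb R^n$, let $x\in\mathbb R^r_{\ge0}$, and let $\delta\ge0$. There is an $x'$ with $0\le x'\le x$ and $\sum_jx'_j\le(n+1)\delta$ such that*

$$
\sum_jx'_jt_j(y)\ge\min\Big\{\delta,\ \sum_jx_jt_j(y)\Big\}
$$

*at every $y$ where all $t_j(y)$ are nonnegative integers.*

*Proof.* Start with $x'=0$, and call $j$ *open* while $x'_j<x_j$. For $\delta$ units of time, raise $x'_j$ at unit speed for all $j$ in a maximal linearly independent family of open functions. Choose a new family whenever an index ceases to be open. Each family has at most $n+1$ members, which gives the bound on $\sum_jx'_j$.

Fix $y$. If no $j$ with $t_j(y)>0$ is open at the end, the two sums agree. Otherwise such a $t_j$ was always in the span of the current family. Then the family always contained a function with value at least 1 at $y$, and the left side grew at least at unit speed. ∎

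The second lemma repairs violated cycle inequalities. Scaling $y$ towards $0$ would raise the slack of a cycle in proportion to its length. We avoid this loss by moving $y$ away from the center of the cube.

**LEMMA 3.2.** *Let $0\le\tau<1$. Suppose that $y\in[0,1]^V$ satisfies $s_e(y)\ge0$ for all $e\in E$ and $s_C(y)\ge-\tau$ for all $C\in\mathcal C$. Then there is a $y'\in P_{\rm odd}(G)$ such that $(1-\tau)\,t(y')\le t(y)$ whenever $t$ is one of the functions $s_e$, $y_v$, $1-y_v$.*

*Proof.* Let $\kappa=1/(1-\tau)$. Let $\psi(\eta)$ be $\frac12+\kappa(\eta-\frac12)$ truncated to $[0,1]$, and set $y'_v=\psi(y_v)$. The map $\psi$ is nondecreasing and $\kappa$-Lipschitz, with $\psi(0)=0$ and $\psi(1-\eta)=1-\psi(\eta)$. Hence $y'_v\le\kappa y_v$, $1-y'_v\le\kappa(1-y_v)$, and

$$
0\le s_{uv}(y')=\psi(1-y_u)-\psi(y_v)\le\kappa\,s_{uv}(y).
$$

It remains to check the inequality of an odd cycle $C$. If $0<y'_v<1$ for all $v\in C$, then nothing was truncated on $C$, and $s_C(y')+1=\kappa(s_C(y)+1)\ge1$. Otherwise $y'$ vanishes at some vertex of $C$, because the neighbors of a vertex of value 1 have value 0. The other vertices of $C$ are covered by $(|C|-1)/2$ edges, so the edge inequalities imply $s_C(y')\ge0$. ∎

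**PROPOSITION 3.1.** *Let $G$ be t-perfect, let $w\in\mathbb R^V$, and let $x$ be a cover with gap $\delta$. There is a cover $x^*$ with gap $0$ such that*

$$
\sum_{C\in\mathcal C}|x^*_C-x_C|\le3n\delta,\qquad\sum_{e\in E}|x^*_e-x_e|\le2n^2\delta ,
$$

*and at most $n+1$ cycles in the support of $x^*$ lie outside the support of $x$.*

*Proof.* The affine function $B(y)=U_w(x)-w\cdot y-x\cdot s(y)$ has minimum $0$ on the cube. It is therefore a nonnegative combination of the functions $y_v$ and $1-y_v$. At a stable set $S$, the function $x\cdot s+B$ has value $U_w(x)-w(S)\ge\delta$.

Apply Lemma 3.1 to $x\cdot s+B$, viewed as a combination of the slacks and the functions $y_v$, $1-y_v$. We obtain

$$
F=x'\cdot s+B',
$$

where $0\le x'\le x$, $B'\le B$ on the cube, and all multipliers together sum to at most $(n+1)\delta$. We have $F\ge\delta$ at every stable set. Since $G$ is t-perfect, $F\ge\delta$ on $P_{\rm odd}(G)$.

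Let $X=\sum_Cx'_C$ and $\Lambda=X+\delta$. We claim that the linear program

$$
(3.4)\qquad\min\big\{F(y)+\Lambda\tau:\ y\in[0,1]^V,\ \tau\ge0,\ s_e(y)\ge0\ (e\in E),\ s_C(y)+\tau\ge0\ (C\in\mathcal C)\big\}
$$

has value at least $\delta$. The function $F+X$ is a nonnegative combination of the functions $s_e$, $y_v$ and $1-y_v$. So for a feasible pair with $\tau<1$, Lemma 3.2 gives

$$
F(y)+X\ge(1-\tau)(F(y')+X)\ge(1-\tau)\Lambda .
$$

For $\tau\ge1$ we also have $F(y)+X\ge0\ge(1-\tau)\Lambda$. In both cases $F(y)+\Lambda\tau\ge\Lambda-X=\delta$, as claimed.

The program (3.4) is feasible and has $n+1$ variables. A basic optimal dual solution therefore gives a cover $x''$ with at most $n+1$ nonzero entries such that

$$
F(y)-x''\cdot s(y)+\tau\Big(\Lambda-\sum_Cx''_C\Big)\ge\delta\qquad\text{for all }y\in[0,1]^V,\ \tau\ge0 .
$$

It follows that $\sum_Cx''_C\le\Lambda$ and that $x''\cdot s\le F-\delta$ on the cube.

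At the point $(\frac14,\dots,\frac14)$ every slack is at least $\frac12$, and every function combined in $F$ is at most $n/2$. Evaluating $x''\cdot s\le F$ there gives $\sum_jx''_j\le n(n+1)\delta$.

Set $x^*=x-x'+x''\ge0$. On the cube,

$$
w\cdot y+x^*\cdot s(y)=U_w(x)-B(y)-x'\cdot s(y)+x''\cdot s(y)\le U_w(x)-F(y)+x''\cdot s(y)\le\alpha_w ,
$$

so $x^*$ has gap $0$. The cycle entries change by at most $X+\Lambda\le(2n+3)\delta$ in total, and the edge entries by at most $(n+1)^2\delta$. Since $n\ge3$, the stated bounds follow. ∎

### 3.2 Using the update scheme to improve a cover

Let $\nu\ge4$ be the least power of two that is at least $n$. Let $\lambda=20\log_2\nu$, and let $T=O(n\log n)$ be the least power of two that is at least $10^4\lambda n$. The *class* of an odd cycle $C$ is the power of two $k$ with $k\le|C|<2k$.

A *phase* receives a cover $x$, a power of two $\Delta$, and a set $R_k\subseteq V$ for each power of two $k$ with $2\le k\le n$. We put

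$$
\gamma=\Delta/\nu^{17},\qquad c=\nu^3\Delta=2^\lambda\gamma,
$$

and require the entries of $x$ to be multiples of $\gamma$. A cycle of class $k$ is *hit* if it meets $R_k$. If some cycle in the support of $x$ is not hit, the phase aborts. Otherwise it performs three steps.

*Step 1: from cycles to flows.* A *root* is a pair $(k,r)$ with $r\in R_k$. Each root gets its own digraph on $V\times\{0,1\}$. It has an arc from $(u,i)$ to $(v,1-i)$ for every ordered pair of adjacent vertices $u,v$ and every $i\in\{0,1\}$, so there are $4m$ arcs.

Each node has a *potential*. We fix $p(r,0)=0$ and $p(r,1)=1$, and the other potentials are variables in $[0,1]$. Let $z=(y,p)$ consist of $y$ and the variable potentials of all roots. The slack of the arc $j$ from $(u,i)$ to $(v,1-i)$ is

$$
s_j(z)=1-y_u-y_v+p(u,i)-p(v,1-i).
$$

Let $J$ consist of the edges of $G$ and the arcs of all roots.

Consider a hit cycle $C$ of class $k$. With respect to a fixed order of $V$, let $r$ be its first vertex in $R_k$, and traverse $C$ from $r$ towards the first of its two neighbors on $C$. This gives a path with $|C|$ arcs from $(r,0)$ to $(r,1)$ in the digraph of the root $(k,r)$. The slacks along this path add up to $s_C(y)$.

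We send $x_C$ units of flow along each such path and keep the entries $x_e$. The resulting *lift* $\hat x\in\mathbb R^J_{\ge0}$ satisfies

$$
(3.5)\qquad\sum_{j\in J}\hat x_js_j(z)=x\cdot s(y).
$$

Every cover whose cycles are all hit has a lift, defined in the same way.

*Step 2: changing the flows.* We run the scheme of Section 2 with $f(z)=w\cdot y+x\cdot s(y)$. For each $j\in J$ we include the function $s_j$ with cap $c$. If $\hat x_j>0$, we also include $-s_j$ with cap $\min\{\hat x_j,c\}$. Both get

$$
T_j=\begin{cases}kT&\text{if $j$ is an arc of a root }(k,r),\\ \nu T&\text{if $j$ is an edge of }G\end{cases}
$$

rounds. These functions meet the assumptions of Section 2, and their number is $M\le2|J|\le5\nu^4$.

Let $\bar z=(\bar y,\bar p)$ be the point returned. Let $\bar\xi_j^+$ and $\bar\xi_j^-$ be the multipliers returned for $s_j$ and $-s_j$, with $\bar\xi^-_j=0$ if $\hat x_j=0$. We round $\hat x_j+\bar\xi_j^+-\bar\xi_j^-\ge0$ down to a multiple of $\gamma$ and call the result $\tilde x_j$.

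*Step 3: from flows to cycles.* The values $\tilde x_j$ need not obey flow conservation. For each root we decompose them into at most $4m+2n\le8m$ simple paths and cycles, where every path leads from a node with positive net outflow to a node with positive net inflow. This takes $O(nm)$ operations per root, and all amounts are multiples of $\gamma$ [3, Section 3.5].

The new cover $x^{\rm new}$ starts with the edge entries $\tilde x_e$. A path from $(r,0)$ to $(r,1)$ projects to a closed walk in $G$. The first repetition of a vertex on this walk closes a simple cycle $C$. This cycle is odd, because the path is simple and thus visits two different copies of the repeated vertex. We add the amount of the path to $x^{\rm new}_C$, and to $x_e^{\rm new}$ for each remaining edge occurrence $e$ of the walk. For every other path or cycle of the decomposition, we add its amount to $x^{\rm new}_e$ for each edge occurrence $e$ of its projection.

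The phase returns $x^{\rm new}$ and $\bar y$. The support of $x^{\rm new}$ contains at most $8mn\log_2n\le5\nu^4$ cycles.

**LEMMA 3.3.** *Let $x^*$ be any cover with*

$$
(3.6)\qquad\sum_C|x^*_C-x_C|\le6n\Delta,\qquad\sum_e|x^*_e-x_e|\le4n^2\Delta .
$$

*If all cycles in the supports of $x$ and $x^*$ are hit, then*

$$
U_w(x^{\rm new})\le w\cdot\bar y+x^*\cdot s(\bar y)+\Delta/4 .
$$

*Proof.* Let $\hat x^*$ be the lift of $x^*$. A cycle of class $k$ uses fewer than $2k$ arcs, each of which has $kT$ rounds. So (3.6) implies

$$
(3.7)\qquad\sum_{j\in J}\frac{|\hat x_j^*-\hat x_j|}{T_j}\le\frac{12n\Delta}T+\frac{4n^2\Delta}{\nu T}\le\frac{16n\Delta}T,\qquad\max_j|\hat x^*_j-\hat x_j|\le c .
$$

In Theorem 2.1, take the positive part of $\hat x_j^*-\hat x_j$ as the comparison multiplier of $s_j$, and the negative part as that of $-s_j$. Both respect their caps. The rounding in Step 2 contributes an error of at most $2M\gamma$. Using (3.5) for $x$ and for $x^*$, we get for every $z=(y,p)$ in the cube

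$$
w\cdot y+\sum_{j\in J}\tilde x_js_j(z)\le w\cdot\bar y+x^*\cdot s(\bar y)+\frac{2400\lambda n\Delta}{T}+152\lambda M\gamma .
$$

The first error term is at most $0.24\Delta$. The second is at most $15200\,\nu^{-13}(\log_2\nu)\,\Delta<0.01\Delta$.

Now set each variable potential to 1 if its node has positive net outflow under $\tilde x$, and to 0 otherwise. Along a path of the decomposition, the arc slacks add up to the edge slacks of the projection, plus the potential of the first node, minus that of the last node.

This potential difference is $-1$ for a path from $(r,0)$ to $(r,1)$, which matches the constant $-1$ in $s_C$. It is nonnegative for every other path, since such a path starts at potential 1 or ends at potential 0. Along a cycle of the decomposition the potentials cancel. With these potentials we therefore have $x^{\rm new}\cdot s(y)\le\sum_j\tilde x_js_j(y,p)$ for every $y$. Maximizing over $y$ proves the lemma. ∎

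We charge the time for reading the cycles of $x$ to the phase that produced them. By Theorem 2.1, and since $T\ge n$, a phase then takes

$$
(3.8)\qquad O\Big(mT\Big(n+\sum_kk|R_k|\Big)\Big)
$$

operations.

The *scaling algorithm* starts with $x=0$. It runs phases with $\Delta=\Delta_0,\Delta_0/2,\dots,1$, where $\Delta_0$ is the least power of two that is at least $nW$. Each phase receives the cover returned by the previous one. There are $K=O(\log(nW))$ phases.

In the *deterministic version*, $R_k=V$ for all $k$. In the *randomized version*, each phase forms $R_k$ afresh from $\lceil nL/k\rceil$ independent uniform vertices, where $L=\lceil\log_2(64\nu^4K)\rceil$.

**LEMMA 3.4.** *Let $G$ be t-perfect. The randomized version takes $O(n^2m\log^2n\cdot K\log(nK))$ operations. With probability at least $7/8$, no phase aborts and each phase turns a cover with gap at most $\Delta$ into one with gap at most $\Delta/4$. The deterministic version always has this property and takes $O(n^3mK\log n)$ operations. Both use numbers of $O(\log(nW))$ bits.*

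*Proof.* The initial gap is at most $nW$. Suppose that a phase starts with gap at most $\Delta$. Before the sets $R_k$ are drawn, fix a cover $x^*$ as in Proposition 3.1. It satisfies (3.6). If all cycles of $x$ and $x^*$ are hit, Lemma 3.3 gives

$$
U_w(x^{\rm new})\le U_w(x^*)+\Delta/4=\alpha_w+\Delta/4 .
$$

In the deterministic version every cycle is hit. In the randomized version, a cycle of class $k$ is missed with probability at most

$$
(1-k/n)^{nL/k}\le e^{-L}\le\frac1{64\nu^4K}.
$$

Each phase has to hit at most $5\nu^4+n+1\le6\nu^4$ cycles. The total failure probability is thus below $1/8$.

The sum $\sum_kk|R_k|$ is $O(nL\log n)$ in the randomized version and $O(n^2)$ in the deterministic one. The running times now follow from (3.8).

Since $\gamma$ is halved from phase to phase, the entries of $x$ are always multiples of the current $\gamma$, and hence of $\nu^{-17}$. The quantity $\sum_ex_e+\sum_C|C|x_C$ equals $\sum_j\hat x_j$. Step 2 increases this sum by at most $|J|c$, and Step 3 preserves it. It therefore stays below $n^{O(1)}W$. Together with the remark after Theorem 2.1, this bounds the length of all numbers. ∎

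When the scaling algorithm succeeds, its final cover satisfies $\alpha_w=\lfloor U_w(x)\rfloor$. For unit weights, one simplified phase already gives this value.

**LEMMA 3.5.** *The maximum size of a stable set in a t-perfect graph can be computed deterministically with $O(n^2m\log n)$ operations on numbers of $O(\log n)$ bits.*

*Proof.* Run one phase with $w=\mathbf 1$, $x=0$ and $\Delta=1$. Put all cycles into a single class, use every vertex as a root, and set $T_j=T$ for all $j$. This takes $O(nmT)$ operations.

Let $x^*$ be a cover with gap $0$. At $y=(\frac14,\dots,\frac14)$ we have $x^*\cdot s(y)\le U_w(x^*)\le n$. At this point $s_e(y)=\frac12$ and $s_C(y)=|C|/2-1\ge|C|/6$. Hence

$$
\sum_j\hat x^*_j=\sum_ex^*_e+\sum_C|C|x^*_C\le6n .
$$

So $\sum_j\hat x^*_j/T_j\le16n/T$ and $\max_j\hat x^*_j\le c$. These are the two bounds in (3.7), and the rest of the proof of Lemma 3.3 applies unchanged. The returned cover has gap at most $1/4$. ∎

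## 4 Constructing a maximum weight stable set

The algorithm of [8] finds a stable set by computing the optimal value once for each vertex. We save this factor of $n$ by reading the set from the point $\bar y$ of the last phase. This point need not lie in $P_{\rm odd}(G)$. However, Lemma 3.3 holds for many covers $x^*$ at once, and this determines each coordinate of $\bar y$ up to a small error.

**LEMMA 4.1.** *Let $G$ be t-perfect, and suppose that the integer weights $w$ have a unique maximum weight stable set $S^*$. With probability at least $3/4$, the randomized scaling algorithm ends with a cover of gap at most $1/4$ and a point $\bar y$ such that $S^*=\{v:\bar y_v>\frac12\}$. The deterministic version always does so.*

*Proof.* For $v\in V$, obtain $w^v$ from $w$ by lowering $w_v$ by 1 if $v\in S^*$, and by raising it by 1 otherwise. Every stable set other than $S^*$ has weight at most $\alpha_w-1$. Hence $\alpha_{w^v}=\alpha_w-1$ in the first case and $\alpha_{w^v}=\alpha_w$ in the second.

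Suppose that the cover $x$ entering the last phase, where $\Delta=1$, has gap at most 1. We have $U_{w^v}(x)\le U_w(x)$ in the first case and $U_{w^v}(x)\le U_w(x)+1$ in the second. So $x$ has gap at most 2 with respect to each $w^v$. Proposition 3.1 gives covers $x^v$ that satisfy (3.6) and $U_{w^v}(x^v)=\alpha_{w^v}$.

We fix these covers before the last sets $R_k$ are drawn. Together they use at most $n(n+1)\le\nu^4$ cycles outside the support of $x$. The probability that one of these cycles is missed is at most $1/64$. Thus, with probability at least $3/4$, the conclusion of Lemma 3.4 holds and all these cycles are hit. In the deterministic version this is certain.

In this event Lemma 3.3 gives, for every $v$,

$$
\alpha_w\le U_w(x^{\rm new})\le w\cdot\bar y+x^v\cdot s(\bar y)+\tfrac14\le\alpha_{w^v}+(w-w^v)\cdot\bar y+\tfrac14 .
$$

For $v\in S^*$ this says $\bar y_v\ge\frac34$. For $v\notin S^*$ it says $\bar y_v\le\frac14$. ∎

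To make the optimum unique we use the isolation lemma of Mulmuley, Vazirani and Vazirani [16]. Give the elements of an $n$-element set independent uniform weights from $\{1,\dots,2n\}$. The lemma states that any fixed nonempty family of subsets then has a unique lightest member with probability at least $1/2$. Passing to complements gives the same statement for the heaviest member.

The final algorithm repeats the following trial until it accepts.

1. Draw $g_v\in\{1,\dots,2n\}$ independently and uniformly, and put $w'_v=3n^2w_v+g_v$.
2. Run the randomized scaling algorithm with weights $w'$. If it aborts, reject. Otherwise let $x$ and $\bar y$ be its output.
3. Let $S=\{v:\bar y_v>\frac12\}$. Accept if $S$ is stable and $U_{w'}(x)<w'(S)+1$.

**THEOREM 4.1.** *Given a t-perfect graph with integer weights between $1$ and $W$, this combinatorial algorithm returns a maximum weight stable set. With $K=\lceil\log_2(nW)\rceil$, it performs an expected number of*

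$$
O\big(n^2m\log^2n\cdot K\log(nK)\big)
$$

*operations on numbers of $O(K)$ bits. For polynomially bounded weights this is $O(n^2m\log^4n)$.*

*Proof.* An accepted set satisfies $\alpha_{w'}\le U_{w'}(x)<w'(S)+1$, so it is optimal for $w'$. Since $g(V)\le2n^2<3n^2$, every set that is optimal for $w'$ is optimal for $w$.

Apply the isolation lemma to the stable sets that are optimal for $w$. With probability at least $1/2$, the optimum for $w'$ is unique. By Lemma 4.1, a trial therefore accepts with probability at least $3/8$. The weights $w'$ are at most $4n^2W$, so Lemma 3.4 bounds the cost of each trial as claimed. ∎

**THEOREM 4.2.** *For t-perfect graphs there are deterministic combinatorial algorithms that find*

*(a) a maximum cardinality stable set with $O(n^3m\log n)$ operations on numbers of $O(\log n)$ bits;*

*(b) a maximum weight stable set, for integer weights between $1$ and $W$, with $O(n^3m(n+\log W)\log n)$ operations on numbers of $O(n+\log W)$ bits.*

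*Proof.* For (a) we use vertex deletion as in [8]. Induced subgraphs of t-perfect graphs are t-perfect [8, Lemma 4.1]. Examine the vertices in turn, and delete a vertex if the maximum size of a stable set does not drop. Each test uses Lemma 3.5, with isolated vertices and trivial graphs handled directly. Every surviving vertex belongs to all maximum stable sets of the final graph. The survivors thus form a maximum stable set of $G$.

For (b), number the vertices $1,\dots,n$ and put $w'_v=2^nw_v+2^{v-1}$. Distinct sets have distinct weights under $w'$, and the optimum for $w'$ is optimal for $w$. By Lemmas 3.4 and 4.1, the deterministic scaling algorithm finds it in $O(n+\log W)$ phases of $O(n^3m\log n)$ operations each. ∎

## Final remarks

In Theorem 4.1, t-perfection is needed only to show that a trial is likely to accept. The test in Step 3 of a trial is valid in every graph. One can therefore run a fixed number of trials on an arbitrary input, and any accepted set comes with a cover that proves its optimality.

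Randomness serves two purposes: it hits long odd cycles, and it makes the optimum unique. We do not know how to remove either use at only polylogarithmic cost. Our weighted bounds also depend on $\log W$, so a strongly polynomial combinatorial algorithm for t-perfect graphs does not follow from this work.
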